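# Optimal convergence rates for underdamped Langevin MCMC with matrix friction

Claude

*Autonomous unpublished manuscript*

**Abstract**. For a Gaussian target whose precision matrix has extreme eigenvalues $m$ and $L$, critically damped Langevin dynamics converges at rate $\sqrt m$. We determine how much a general friction matrix can improve on this. If a mass matrix of bounded condition number is allowed, the rate can be raised to order $\sqrt L$ if and only if the ordered variances of the target decay no faster than $k^{-2}$ at every scale. With unit mass, critical damping is optimal only for isotropic targets, and the largest possible gain in dimension $d$ is exactly $\cot(\pi/4d)$.

## 1. Introduction

Underdamped Langevin dynamics is the basis of many gradient-based samplers [1]. With a well chosen scalar friction, it converges at a rate of order $\sqrt m$ on $m$-strongly log-concave targets [2,3]. The friction may also be any positive semidefinite matrix, and this choice does not affect the stationary distribution. It is then natural to ask how fast the best friction matrix is.

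Questions of this kind are usually posed first for Gaussian targets. The optimal non-reversible drift for overdamped dynamics was studied in [4] and determined in [5]. The problem in which the noise may be chosen as well was solved in [6]. The underdamped problem is more rigid, since only a symmetric matrix acting on the velocity is free. The best scalar friction gives the rate $\sqrt m$ (see [7, Proposition B.1]). So does critical damping, which uses twice the square root of the Hessian and is described in [8] as the fastest constant friction matrix. This is correct among matrices that commute with the Hessian. We are not aware of a previous determination of the order of the best rate over all friction matrices.

We show that this order is governed by the number $N(s)$ of natural frequencies of the target that are at most $s$. Up to constant factors in the rate and in the masses, a rate $r$ is attainable exactly when $N(s)/s$ is essentially nondecreasing for $s\le r$. For slowly decaying covariance spectra, friction therefore removes the condition number from the rate. For rapidly decaying spectra, no friction improves on the scalar choice by more than a constant factor. The positive result is non-asymptotic: in the favorable case the time to reach accuracy $\varepsilon$ falls from order $\log(1/\varepsilon)/\sqrt m$ to order $1/\sqrt m+\log(1/\varepsilon)/\sqrt L$. Both terms are optimal.

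Section 2 defines the rate and gives the construction of the friction. Section 3 states and proves three theorems, with the supporting lemmas placed at the end.

Several other works are related. In [9] the friction matrix is optimized for asymptotic variance, which is a different criterion. By [10], relaxation times of order $1/\sqrt m$ cannot be avoided, and this accounts for the first term above. The closest work comes from mechanics. Freitas and Lancaster [11] proved the determinant bound (3) below and studied its attainment by non-commuting symmetric damping. That damping may be indefinite, in which case it does not define a diffusion. Veselić [12] studied eigenvalue assignment with rank-one damping. Our basic block is a discrete analogue of a string damped at one end [13], and our necessary condition is akin to spectral density results for dissipative Volterra operators [14].

## 2. Background and Algorithm

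We consider the equation

$$
\begin{aligned}
dx_t&=v_t\,dt\\
M\,dv_t&=-\Gamma v_t\,dt-\nabla f(x_t)\,dt+\sqrt{2\Gamma}\,dW_t
\end{aligned}\tag{1}
$$

where $W$ is a standard Brownian motion in $\mathbb R^d$, $\Gamma\succeq0$ is the friction and $M\succ0$ is the mass. The density $p^*\propto\exp(-f(x)-\frac12\langle v,Mv\rangle)$ is stationary, and $p_t$ denotes the law at time $t$. We always take $M\succeq I$, so that the mass cannot be used simply to speed up time.

Unless stated otherwise, $f(x)=\frac12\langle x,Hx\rangle$ with

$$H=\operatorname{diag}(\omega_1^2,\dots,\omega_d^2),\qquad \sqrt m=\omega_1\le\dots\le\omega_d=\sqrt L .$$

We call the $\omega_k$ the frequencies and put $N(s)=\#\{k:\omega_k\le s\}$.

The Wasserstein distance $W_2$ is taken in the norm $\|(x,v)\|^2=\langle x,Hx\rangle+\langle v,Mv\rangle$. Let $P_t$ be the linear flow of (1) with the noise removed. The squared norm has derivative $-2\langle v,\Gamma v\rangle$ along this flow, so $\|P_t\|\le1$. Driving two solutions by the same noise gives

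$$W_2(p_t,p^*)\le\|P_t\|\,W_2(p_0,p^*),$$

with equality for a suitable translate $p_0$ of $p^*$. The exact exponential rate of convergence is therefore

$$\alpha=\min\{-\operatorname{Re}z:\ \det(z^2M+z\Gamma+H)=0\},\tag{2}$$

and $\|P_t\|\ge e^{-\alpha t}$. We write $\alpha^*(H)$ for the supremum of $\alpha$ over $\Gamma\succeq0$ when $M=I$. The substitution $x\mapsto M^{1/2}x$ reduces a general mass to unit mass, with $H$ replaced by $M^{-1/2}HM^{-1/2}$ and likewise for $\Gamma$.

We recall two known bounds. If $M=I$ and $\Gamma$ commutes with $H$, the determinant in (2) has a factor $z^2+\gamma z+m$. Hence $\alpha\le\sqrt m$, with equality for $\Gamma=2H^{1/2}$. In general, the product of the $2d$ roots is $\det H/\det M$, so that [11]

$$\alpha\le(\det H)^{1/2d}\le\sqrt L.\tag{3}$$

Call a real matrix $B$ *accretive* if $B+B^T\succeq0$. Most of our constructions use the identity

$$z^2I+z(B+B^T)+B^TB=(zI+B^T)(zI+B).\tag{4}$$

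Suppose $B$ is accretive and has singular values $\omega_1,\dots,\omega_d$. After an orthogonal change of basis, $B^TB=H$. Then $\Gamma=B+B^T$ is a valid friction, and its rate is the smallest real part of an eigenvalue of $B$. When $B$ is far from normal, this can be much larger than its smallest singular value.

For a desired rate $r\ge\sqrt m$ we consider the following conditions.

(A1) For some $K\ge1$,
$$\frac{N(s)}s\le K\,\frac{N(t)}t\qquad\text{for all }0<s\le t\le r .$$

(A2) $N(2^{1/4}s)\ge4N(s)$ whenever $2^{1/4}s\le r$.

Let $S_n$ be the $n\times n$ lower shift matrix and let $T_n=I-S_n$. This matrix is accretive and all its eigenvalues equal $1$. Its singular values are $2\sin\frac{(2i-1)\pi}{4n+2}$ for $i=1,\dots,n$, and they satisfy

$$\frac23\cdot\frac in\le2\sin\frac{(2i-1)\pi}{4n+2}\le\pi\,\frac in.\tag{5}$$

**Algorithm**:

Inputs: $H$, and numbers $r,K$ for which (A1) holds.

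1. Set $\beta=r/(2\pi K)$, $F_0=N(r)$ and $F_{j+1}=\min\{\lfloor F_j/2\rfloor,\ N(2^{-j-1}r)\}$.
2. Let $B$ be block diagonal, with $F_j-2F_{j+1}$ blocks $\beta T_{2^j}$ for each $j\ge0$, and a $1\times1$ block $\omega_k$ for each $\omega_k>r$.
3. Find an orthogonal $O$ with $O^TB^TBO=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$, where $0<\sigma_1\le\dots\le\sigma_d$.
4. Run (1) with $M=\operatorname{diag}(\omega_k^2/\sigma_k^2)$ and $\Gamma=M^{1/2}O^T(B+B^T)OM^{1/2}$.

Since $\sum_j2^j(F_j-2F_{j+1})=F_0$, the matrix $B$ has size $d$.

## 3. Theorem Statements and Proofs

The first theorem characterizes the attainable rates up to constants. Its last part extends the bound to non-Gaussian targets. There we follow Zajic [15] in treating the deviation of the Hessian from a fixed matrix, measured relative to $m$, as a perturbation of the coupled linear flow.

**Theorem 1.** Let $r\ge\sqrt m$.

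(a) If some $\Gamma\succeq0$ and some $M$ with $I\preceq M\preceq b^2I$ give a rate $\alpha\ge r$, then (A1) holds with $K=200b$.

(b) If (A1) holds, the algorithm returns $I\preceq M\preceq(19K)^2I$ and $0\preceq\Gamma\preceq2\sqrt L\,M$, with rate $\alpha=\beta=r/(2\pi K)$. Setting $\tau=64\pi K/\sqrt m$,

$$W_2(p_t,p^*)\le e^{-\beta(t-\tau)/4}\,W_2(p_0,p^*).$$

(c) Keep this $M$ and $\Gamma$, and let $f$ be any $C^2$ function with $\sup_x\|\nabla^2f(x)-H\|\le\theta m$, where $\theta<1$. For every $0\le\rho\le\beta/4$,

$$W_2(p_t,p^*)\le\exp\!\big(\rho\tau-(\rho-\theta\sqrt m\,e^{\rho\tau})\,t\big)\,W_2(p_0,p^*).$$

**Remark:** We note four consequences.

*Removing the condition number.* For $r=\sqrt L$, condition (A1) is equivalent, up to a factor $2$ in $K$, to

$$\omega_k/k\le K\,\omega_j/j\qquad\text{for all }j\le k.\tag{6}$$

In one direction take $s=\omega_j$ and $t\uparrow\omega_k$. In the other take $j=N(s)$ and $k=\min\{N(t)+1,d\}$. Also, (A1) at $r=c\sqrt L$, with $c\le1$, implies (A1) at $r=\sqrt L$ with constant $K/c$. So a family of targets admits rates of order $\sqrt L$ with bounded masses if and only if (6) holds with bounded $K$. In terms of the variances $\lambda_k=\omega_k^{-2}$, this says that $k^2\lambda_k$ is nondecreasing up to a constant factor.

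*The initial delay.* A delay of order $1/\sqrt m$ is necessary for any friction. Starting from $(e_1/\omega_1,0)$, the linear flow has $|v_t|\le1$, so $\|P_t\|\ge1-\sqrt m\,t$.

*Non-Gaussian targets.* The choice $\rho=\min\{\beta/4,\log(1/\theta)/(2\tau)\}$ in (c) gives a rate of at least $\rho-\sqrt{\theta m}$. For fixed $K$ and small $\theta$, this has order $\min\{r,\sqrt m\log(1/\theta)\}$.

*Discrete time.* Let $\delta=1/\sqrt L$ and $M'=M+\delta^2H/4$. The momentum iteration

$$(M'+\tfrac\delta2\Gamma)(x_{k+1}-x_k)=(M'-\tfrac\delta2\Gamma)(x_k-x_{k-1})-\delta^2Hx_k$$

has multipliers $(1+\delta z/2)/(1-\delta z/2)$, where $z$ runs over the roots in (2). In (b) these roots lie in $[-\sqrt L,-\beta]$. The asymptotic factor per gradient is thus at most $e^{-\beta/\sqrt L}$.

**Proof:** (a) Let $\tilde N$ count the frequencies of $M^{-1/2}HM^{-1/2}$. By the min-max principle, $N(s)\le\tilde N(s)\le N(bs)$. If $bs\le t\le r$, Lemma 1 gives

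$$\frac{N(s)}s\le\frac{\tilde N(s)}s\le200\,\frac{\tilde N(t/b)}{t/b}\le200b\,\frac{N(t)}t .$$

If $s\le t<bs$, then $N(s)/s\le bN(t)/t$ because $N$ is nondecreasing.

(b) We first compare $\sigma_k$ with $\omega_k$. Unwinding the recursion gives

$$F_j=\min_{0\le i\le j}\lfloor2^{i-j}N(2^{-i}r)\rfloor .$$

Applying (A1) with $s=2^{-j}r/K$ and $t=2^{-i}r$, we obtain

$$N(2^{-j}r/K)\le F_j\le N(2^{-j}r).$$

To each block $\beta T_n$ attach the numbers $1/n,2/n,\dots,1$, and list all these numbers as $u_1\le\dots\le u_{F_0}$. The number of them that are at most $2^{-j}$ is

$$\sum_{l\ge j}2^{l-j}(F_l-2F_{l+1})=F_j .$$

If $2^{-j-1}<u_k\le2^{-j}$, then $F_{j+1}<k\le F_j$, and so $2^{-j-1}r/K<\omega_k\le2^{-j}r$. Hence

$$\frac{r\,u_k}{2K}\le\omega_k\le2r\,u_k.\tag{7}$$

The singular values of the blocks $\beta T_n$ are less than $r$, so they are $\sigma_1,\dots,\sigma_{F_0}$. By (5), $\frac23\beta u_k\le\sigma_k\le\pi\beta u_k$. With (7) this gives

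$$\omega_k/(6\pi K)\le\sigma_k\le\omega_k\qquad(k\le F_0),$$

while $\sigma_k=\omega_k$ for $k>F_0$. The bounds on $M$ follow. So do those on $\Gamma$, since $B$ is accretive and $\|B\|\le\sqrt L$.

In the coordinates $OM^{1/2}x$ the system has unit mass, precision $B^TB$ and friction $B+B^T$. By (4) its rate is $\beta$.

It remains to bound $\|P_t\|$, which can be done block by block. Each block has the form $\gamma T_n$ with $\gamma\ge\beta$. By (7) with $k=1$, its size satisfies $n\le2r/\sqrt m$. Rescale time so that $\gamma=1$, and put $y=T_nx$ and $w=v+y$. The squared norm is $|y|^2+|v|^2$, and the flow becomes

$$\dot w=-T_n^Tw,\qquad\dot y=-T_ny+T_nw .$$

Since $S_n^n=0$,

$$\|e^{-tT_n}\|\le e^{-t}\sum_{j<n}\frac{t^j}{j!}\le2^{n-1}e^{-t/2}.$$

An initial state of norm one has $|y_0|\le1$ and $|w_0|\le\sqrt2$. Variation of constants, with $\|T_n\|\le2$, gives

$$|w_t|\le\sqrt2\,2^{n-1}e^{-t/2},\qquad|y_t|\le(1+2\sqrt2\,t)\,4^{n-1}e^{-t/2}.$$

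The norm at time $t$ is therefore at most

$$2|y_t|+|w_t|\le4^n(1+\tfrac32t)\,e^{-t/2}\le6\cdot4^ne^{-t/4}\le e^{4n-t/4}.$$

Restoring the time scale and using $4n\le8r/\sqrt m=\beta\tau/4$, we find $\|P_t\|\le e^{-\beta(t-\tau)/4}$.

(c) Since also $\|P_t\|\le1$, we have $\|P_t\|\le e^{-\rho(t-\tau)}$ for all $t\ge0$. Let $\Delta_t=(\Delta x_t,\Delta v_t)$ be the difference of two solutions driven by the same noise. It follows the linear flow with an additional force of size at most $\theta m|\Delta x_t|$. As $M\succeq I$, this adds to $\dot\Delta_t$ a term of norm at most $\theta\sqrt m\,\|\Delta_t\|$. Thus

$$e^{\rho t}\|\Delta_t\|\le e^{\rho\tau}\|\Delta_0\|+\theta\sqrt m\,e^{\rho\tau}\int_0^te^{\rho s}\|\Delta_s\|\,ds .$$

Gronwall's inequality, applied to an optimal coupling of $p_0$ and $p^*$, completes the proof. ∎

In Theorem 1 the mass serves only to match the singular values of $B$ to the frequencies. Under (A2), the matching can be done exactly by friction alone.

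**Theorem 2.** If (A2) holds, then $\alpha^*(H)\ge r/12$.

**Remark:** No regularity of the individual frequencies is needed. As an example, $\omega_k=k^a$ with $0<a\le1/8$ satisfies (A2) with $r=\sqrt L$. Its optimal rate lies between $\sqrt L/12$ and $\sqrt L$, although $L/m=d^{2a}$.

**Proof:** Put $h=2^{1/4}$. We assemble blocks from Lemma 2, and then couple them so as to correct their singular values without moving their eigenvalues.

*Choice of blocks.* Keep a list of unused frequencies, initially all of them, and a list of pending values, initially empty. Both lists are counted with multiplicity. To *open a block at* $s$ means to take the matrix of Lemma 2 with smallest singular value $s$ and to add its other singular values to the pending list.

Let $\omega$ be the least unused frequency and $\sigma$ the least pending value, with $\min\emptyset=\infty$. Until both lists are empty, do the following.

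(i) If $h\omega\le\sigma$, remove $\omega$ and open a block at $\omega$.

(ii) Otherwise remove $\sigma$, remove unused frequencies $\omega'\in(\sigma/h,\sigma]$ and $\omega''\in(h\sigma,h^2\sigma]$, and open a block at $\sigma'=\omega'\omega''/\sigma$.

We check that (ii) is always possible. A block opened at $s$ adds only values at least $hs$, and in (ii) we have $\sigma'>\sigma\ge\omega'$. Thus $\min\{h\omega,\sigma\}$ never decreases. Also, each block removes its own frequency, $\omega$ or $\omega'$, no larger than the point at which it is opened. So at most $N(x)$ blocks are opened at points not exceeding $x$. For $x\le r$, Lemma 2 and (A2) then bound the number of values at most $x$ that have entered the pending list by

$$\sum_{k\ge2}N\!\left(\frac{x}{(2(k-1))^{1/4}}\right)\le\sum_{j\ge0}2^jN(x/h^{j+1})\le2N(x/h).\tag{8}$$

Consider a step of type (ii) and let $\nu=N(\sigma/h)$, which is at least $1$. Lemma 2 gives $h^2\sigma\le r$. By (A2), each of the two intervals in (ii) initially contained at least $3\nu$ frequencies.

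Earlier steps of type (i) removed only frequencies at most $\sigma/h$. By (8), there were at most $2\nu$ earlier steps of type (ii). Each removed at most one frequency from the upper interval. From the lower interval they removed at most $2\nu$ frequencies in the role of $\omega'$. A removal from the lower interval in the role of $\omega''$ requires a pending value below $\sigma/h$, so there were at most $2N(\sigma/h^2)\le\nu/2$ of these. Both intervals therefore still contain an unused frequency. Every step removes a frequency, so the procedure ends, with both lists empty.

*Coupling.* Let $B_0$ be the direct sum of the blocks, and fix a singular value decomposition of each block. Consider a step of type (ii). Let $u$ be the left singular vector belonging to $\sigma$, and let $v'$ be the right singular vector belonging to $\sigma'$ in the new block. Add to $B_0$ the matrix $c\,u\,v'^T$, where $c\ge0$ and

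$$c^2=(\omega''-\omega')^2-(\sigma-\sigma')^2 .$$

The right side is nonnegative because $\sigma,\sigma'\in[\omega',\omega'']$. Since $\omega''/\omega'\le2$, we also have $c^2\le\omega'\omega''/2=\sigma\sigma'/2$. Let $C$ be the sum of these matrices and put $B=B_0+C$.

Each singular value of $B_0$ takes part in at most one such step. In the singular bases of $B_0$, the matrix $B$ is thus a direct sum of the scalars $\omega$ from steps (i) and the matrices

$$\begin{pmatrix}\sigma&c\\0&\sigma'\end{pmatrix}$$

from steps (ii). This is the two-by-two step in Horn's theorem [16]. The determinant is $\omega'\omega''$ and the squared Frobenius norm is $\omega'^2+\omega''^2$, so the singular values are $\omega'$ and $\omega''$. Hence $B$ has size $d$ and singular values $\omega_1,\dots,\omega_d$.

With the blocks ordered by time of opening, $C$ is strictly block upper triangular. So $B$ has the same eigenvalues as $B_0$, and these are real and at least $r/12$.

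*Accretivity.* Let $X=(B_0B_0^T)^{1/2}$ and $Y=(B_0^TB_0)^{1/2}$. Since $B_0^2$ is accretive,

$$(X+Y)^2\preceq2(B_0B_0^T+B_0^TB_0)\preceq2(B_0+B_0^T)^2 .$$

The square root is operator monotone and $B_0$ is accretive, so $X+Y\preceq\sqrt2\,(B_0+B_0^T)$. Inequalities of this type go back to Kato [17]. For every $x$,

$$|\langle x,Cx\rangle|\le\frac1{2\sqrt2}\sum\big(\sigma\langle u,x\rangle^2+\sigma'\langle v',x\rangle^2\big)\le\frac{\langle x,(X+Y)x\rangle}{2\sqrt2}\le\langle x,B_0x\rangle ,$$

where the sum runs over the steps of type (ii). Thus $B$ is accretive, and (4) gives the result. ∎

Our last theorem gives sharp statements for unit mass. Part (c) concerns $d$ consecutive values of fractionally integrated noise of order $a$, that is, $x=T_d^{-a}\xi$ with $\xi$ standard Gaussian. The case $a=1$ is the random walk.

**Theorem 3.**

(a) $\alpha^*(H)=\sqrt m$ if and only if $H$ is a multiple of the identity.

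(b) $\alpha^*(H)\le\sqrt m\,\cot\frac{\pi}{4d}$ for every $H$. Equality holds, with a friction of rank one, when $\omega_k=\tan\frac{(2k-1)\pi}{4d}$.

(c) Fix $a>0$ and let $H=(T_d^a)^TT_d^a$. Then $\sqrt m=\Theta(d^{-a})$, and

$$\alpha^*(H)=1\quad\text{if }a\le1,\qquad\alpha^*(H)=\Theta(d^{-a})\quad\text{if }a>1,$$

with constants depending only on $a$.

**Proof:** (a) For $H=mI$ the claim follows from (3). Otherwise the eigenspace of $m$ is a proper subspace. We may then choose an orthogonal matrix $O$, arbitrarily close to $I$, none of whose columns $o_k$ lies in this eigenspace. Let $O^THO=B^TB$ be the Cholesky factorization, with $B$ upper triangular. Then $B$ is close to $H^{1/2}$ and hence accretive. Its diagonal entries satisfy

$$B_{kk}^2=\min\{\langle x,Hx\rangle:\ x\in o_k+\operatorname{span}(o_1,\dots,o_{k-1})\}.$$

Every such $x$ has $|x|\ge1$, with equality only for $x=o_k$. Hence $B_{kk}>\sqrt m$ for all $k$, and (4) gives $\alpha^*(H)>\sqrt m$.

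(b) Consider a friction with rate $\alpha$. We may assume that $\alpha>\omega_1$. For $0\le\omega<\omega_1$, let $\phi(\omega)$ be the continuous argument of $\det(H-\omega^2I+i\omega\Gamma)$ with $\phi(0)=0$. We compute it in two ways.

First, the determinant equals $\det H\prod_{j=1}^{2d}(1+i\omega\mu_j)$, where $-1/\mu_j$ are the roots in (2). Thus $\operatorname{Re}\mu_j>0$ and $|\mu_j|\le1/\alpha$. A real $\mu_j$ contributes at most $\arctan(\omega/\alpha)$ to the argument. A conjugate pair contributes

$$\arg(1-\omega^2|\mu_j|^2+2i\omega\operatorname{Re}\mu_j)\le\arg(1-\omega^2/\alpha^2+2i\omega/\alpha)=2\arctan(\omega/\alpha).$$

Therefore $\phi(\omega)\le2d\arctan(\omega/\alpha)$.

Second, $\phi(\omega)=\sum_j\arctan y_j$, where $y_j\ge0$ are the eigenvalues of

$$\omega\,(H-\omega^2I)^{-1/2}\,\Gamma\,(H-\omega^2I)^{-1/2}.$$

We have $\Gamma_{11}>0$, since otherwise $\Gamma e_1=0$ and $i\omega_1$ would be a root. The largest $y_j$ is at least $\omega\Gamma_{11}/(\omega_1^2-\omega^2)$, which diverges as $\omega\uparrow\omega_1$. It follows that $\pi/2\le2d\arctan(\omega_1/\alpha)$, which is the claimed bound.

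For equality, split $(z+1)^{2d}=E(z)+G(z)$ into its even and odd parts. Since $E(i\omega)=(1+\omega^2)^d\cos(2d\arctan\omega)$, we have $E(z)=\prod_k(z^2+\omega_k^2)$ with the stated $\omega_k$. Computing the residues of $G(i\omega)/E(i\omega)=i\tan(2d\arctan\omega)$ gives

$$\frac{G(z)}{E(z)}=\sum_k\frac{g_k^2\,z}{z^2+\omega_k^2},\qquad g_k^2=\frac{1+\omega_k^2}d .$$

For $\Gamma=gg^T$, the matrix determinant lemma yields $\det(z^2I+z\Gamma+H)=(z+1)^{2d}$. The rate is $1=\omega_1\cot\frac\pi{4d}$.

(c) Lemma 3 gives $\omega_1=\Theta(d^{-a})$. For $a\le1$ we have $T_d^a=I-\sum_{j\ge1}c_jS_d^j$ with $c_j\ge0$ and $\sum_jc_j=1$. This matrix is accretive and all its eigenvalues equal $1$. By (4) the rate $1$ is attained, and by (3) it is optimal.

For $a>1$, Lemma 3 gives $N(t)\le C(t/\omega_1)^{1/a}$. If a rate $\alpha\ge\omega_1$ is attained, Lemma 1 with $s=\omega_1$ and $t=\alpha$ gives

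$$\alpha/\omega_1\le200\,C\,(\alpha/\omega_1)^{1/a}.$$

Hence $\alpha/\omega_1$ is bounded in terms of $a$. Critical damping supplies the matching lower bound. ∎

We now prove the supporting lemmas.

**Lemma 1.** Let $M=I$ and let $\Gamma\succeq0$ have rate $\alpha$. Then $N(s)/s\le200\,N(t)/t$ for all $0<s\le t\le\alpha$.

**Proof:** Replacing $(H,\Gamma)$ by $(H/t^2,\Gamma/t)$, we may take $t=1$. Put $n=N(1)$, which we may assume is positive, and $Q(z)=z^2I+z\Gamma+H$.

For $0\le x<1$ the symmetric matrix $Q(-x)$ is nonsingular, and $Q(0)\succ0$. Hence $Q(-1)\succeq0$. Setting $D=\operatorname{diag}(\max\{1,\omega_k^2\})$, this gives

$$0\preceq\Gamma\preceq I+H\preceq2D .$$

Consequently, for complex $z$ with $|z|\le1/5$,

$$D^{-1/2}Q(z)D^{-1/2}=\operatorname{diag}(\min\{1,\omega_k^2\})+R(z),\qquad\|R(z)\|\le|z|^2+2|z|\le\tfrac12 .$$

The block of this matrix indexed by $k>n$ has an inverse of norm at most $2$. Let $Z(z)$ be the Schur complement of that block, or the whole matrix if $n=d$. Then $Z$ is an analytic $n\times n$ matrix with

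$$\|Z(z)\|\le1+\tfrac12+\tfrac12\cdot2\cdot\tfrac12=2 .$$

It is nonsingular on the disc because $Q(z)$ is. Thus $u(z)=n\log2-\log|\det Z(z)|$ is a nonnegative harmonic function there, and

$$u(0)=\sum_{k\le n}\log(2/\omega_k^2).$$

For real $0\le s<1/5$, Harnack's inequality gives

$$u(s)\ge\frac{1-5s}{1+5s}\,u(0)\ge(1-10s)\,u(0).$$

On the other hand $Q(s)\succeq s^2I+H$, because $\Gamma\succeq0$. Schur complements are monotone on positive definite matrices, so $Z(s)\succeq\operatorname{diag}(s^2+\omega_k^2)_{k\le n}$. Combining these facts,

$$\sum_{k\le n}\log(1+s^2/\omega_k^2)\le u(0)-u(s)\le10s\,u(0).\tag{9}$$

For $s=1/20$ we have $\log(2/\omega_k^2)\le\log800+\log(1+s^2/\omega_k^2)$. Then (9) gives $u(0)\le n\log800+u(0)/2$, so $u(0)\le2n\log800$.

For general $s<1/5$, the left side of (9) is at least $N(s)\log2$. Hence

$$N(s)\le\frac{20\log800}{\log2}\,ns\le200\,ns .$$

For $1/5\le s\le1$ we simply have $N(s)\le n\le5ns$. ∎

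**Lemma 2.** For all $r,s>0$ there is a real triangular matrix $B$, with diagonal entries at least $r/12$, such that $B$ and $B^2$ are accretive and the singular values $\sigma_1\le\sigma_2\le\cdots$ satisfy

$$\sigma_1=s,\qquad(2(k-1))^{1/4}s\le\sigma_k\le r/\sqrt2\quad(k\ge2).$$

**Proof:** If $s>r/8$, take the $1\times1$ matrix $s$. Otherwise let $n=\lfloor(r/8s)^2\rfloor$, so that $r/12\le s\sqrt n\le r/8$. Consider the half-integration operator

$$(Vg)(x)=\pi^{-1/2}\int_0^x(x-y)^{-1/2}g(y)\,dy$$

on $L^2(0,1)$. Let $A$ be its compression to step functions on $n$ equal cells. In the basis of normalized indicators, $A$ is lower triangular and Toeplitz, with diagonal $4/(3\sqrt{\pi n})$. We take $B=s\|A\|A^{-1}$, for which $\sigma_1=s$.

Extend the cells to the half-line. For a compactly supported complex step function $g$,

$$\langle Vg,g\rangle=\frac1{2\pi}\int(i\xi)^{-1/2}|\hat g(\xi)|^2\,d\xi ,\tag{10}$$

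which has argument in $[-\pi/4,\pi/4]$. The compression to the first $l$ cells is $\psi(S_l)$, for a power series $\psi$ with bounded coefficients that does not depend on $l$. The Carathéodory–Toeplitz theorem states that a function $\chi$ analytic in the unit disc has nonnegative real part if and only if every $\chi(S_l)$ has positive semidefinite Hermitian part. Applied to $e^{\pm i\pi/4}\psi$, it shows that $|\arg\psi|\le\pi/4$. Applied to $\psi$ and $\psi^2$, it then shows that $A$ and $A^2$ are accretive. The same holds for their inverses, and hence for $B$ and $B^2$.

For these step functions, $|\hat g(\xi)|^2$ is a $2\pi n$-periodic function times $\sin^2(\xi/2n)/(\xi/2n)^2$. The translates of the latter factor by multiples of $2\pi n$ sum to one. So at least a fraction $4/\pi^2$ of $\int|\hat g|^2$ lies in $|\xi|\le\pi n$. The real part of (10) is therefore at least $4\pi^{-2}(2\pi n)^{-1/2}\|g\|^2$, which gives $\|A^{-1}\|\le6.2\sqrt n$.

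Write $s_k(\cdot)$ for the $k$-th largest singular value. The kernel of $VV^*$ is $\frac2\pi\operatorname{artanh}\sqrt{y/x}$ for $y<x$, so

$$\sum_ks_k(V)^4=\frac8{\pi^2}\int_0^1u\operatorname{artanh}^2u\,du=\frac{8\log2}{\pi^2}.$$

In particular $\|A\|\le0.87$. Testing on the constant function gives $s_1(V)^2\ge\|V1\|^2=2/\pi$ and $\|A\|\ge\langle V1,1\rangle=4/(3\sqrt\pi)$. Compression does not increase singular values, so

$$\sum_{k\ge2}s_k(A)^4\le\frac{8\log2-4}{\pi^2}\le\frac12\cdot\frac{256}{81\pi^2}\le\frac12\|A\|^4 .$$

Hence $\sigma_k=s\|A\|/s_k(A)\ge(2(k-1))^{1/4}s$ for $k\ge2$. Finally, the diagonal entries of $B$ are at least $s\sqrt n\ge r/12$, and $\|B\|\le5.4\,s\sqrt n\le r/\sqrt2$. ∎

**Lemma 3.** For $a>0$, the singular values $\omega_1\le\dots\le\omega_d$ of $T_d^a$ satisfy $\omega_k\ge c\,(k/d)^a$ and $\omega_1\le Cd^{-a}$, where $c,C>0$ depend only on $a$.

**Proof:** Choose an integer $q>2a$ and let $b=a/q<1/2$. The matrix $T_d^{-b}$ is Toeplitz with square-integrable symbol $(1-e^{i\varphi})^{-b}$. Split the symbol at $|\varphi|=k/d$. The outer part gives a matrix of norm $O((d/k)^b)$. The inner part gives a matrix of squared Frobenius norm $O(d\,(k/d)^{1-2b})$, whose $k$-th singular value is therefore $O((d/k)^b)$. Thus $s_k(T_d^{-b})=O((d/k)^b)$. The inequality $s_{q(k-1)+1}(X^q)\le s_k(X)^q$ now gives $s_k(T_d^{-a})=O((d/k)^a)$, which is the first claim.

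The entries on the $j$-th subdiagonal of $T_d^{-a}$ are positive and of order $(j+1)^{a-1}$. Applying this matrix to the all-ones vector shows that its norm is at least of order $d^a$, which is the second claim. ∎

## 4. Conclusion

For Gaussian targets, the growth of $N(s)/s$ determines the attainable rates of underdamped Langevin dynamics, up to constant factors in the rate and the masses. The condition number can be removed from the rate when the variances decay no faster than $k^{-2}$, and not otherwise.

The frictions above are built from the spectral decomposition of $H$. They describe the limits of the dynamics and do not give a black-box sampler. With mass exactly equal to the identity, the necessary condition applies to every target, but our converses require either (A2) or special structure as in Theorem 3. Closing this gap remains open.
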